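# Efficient Estimation of a Multivariate Survival Function from Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector of $k$ survival times is right censored, coordinate by coordinate, by an independent vector of censoring times. Independence forces a symmetry in the comparison of two observations, and this symmetry yields explicit weights for the sample. Dabrowska's product-limit estimate, computed with these weights, is locally asymptotically minimax over total variation neighborhoods at each time vector at which a subject can be at risk. Neither distribution is assumed to be known or to have a density, and censoring times that follow a failure are not observed. Besides independence, the only distributional assumption is a support condition: whenever each coordinate separately can be at risk at a given time, either the survival times can jointly exceed these times or the censoring times can jointly reach them. The minimax variance equals the classical information bound when the probability of remaining uncensored is bounded away from zero. In general it can be larger.

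KEY WORDS: ANOVA decomposition; Bivariate censoring; Information bound; Product-limit estimate.

## 1. Introduction

Let $T=(T_1,\dots,T_k)$ and $C=(C_1,\dots,C_k)$ be independent random vectors in $(0,\infty]^k$ having distributions $F$ and $G$. Their coordinates are the survival times and the censoring times of one subject. The observation $O$ consists of $Y_j=\min(T_j,C_j)$ and $\delta_j=\mathrm{ind}(T_j\le C_j)$ for $1\le j\le k$. Inequalities between vectors are required to hold in every coordinate. Set

$$S(t)=\Pr(T>t),\qquad \bar G(t)=\Pr(C\ge t),\qquad H(t)=S(t)\bar G(t).$$

Thus $H(t)$ is the probability of being at risk at $t$. The problem is to estimate the survival function $S$ from a random sample of size $n$.

When $k=1$, the Kaplan–Meier estimate is efficient (Wellner, 1982). Moreover, the log-likelihood is concave in the log-hazard function, which is the basis of the theory of hazard regression in Kooperberg, Stone and Truong (1995). Those authors named bivariate censored data as a desirable extension of their theory. Such an extension meets a difficulty even in the absence of covariates, since for $k\ge2$ there has been no generally valid counterpart of the efficient Kaplan–Meier estimate.

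Nonparametric maximum likelihood can be inconsistent when $k\ge2$. The explicit estimates of Dabrowska (1988) and Prentice and Cai (1992) converge at the rate $n^{-1/2}$, but they are in general inefficient (Gill, van der Laan and Wellner, 1995). Van der Laan (1996) obtained an efficient estimate for $k=2$ by maximizing the likelihood of grouped data. His theorem concerns data stopped at a point where $H>0$. It imposes regularity conditions on the distributions, and it requires the censoring times to be discrete or always observed.

In this paper an efficient estimate is constructed for every $k$, assuming only independence and a condition on the supports (Condition 1 below). That condition holds for every $G$ if $S$ is positive everywhere. It holds for every $F$ if the censoring times are independent of each other or all equal.

The construction starts by comparing two subjects. In each coordinate, record the first event, whether it was a failure or a censoring, and to whom it happened. The effect on this record of exchanging the two censoring vectors can be computed from the record itself, even though these vectors are not observed. This gives a large family of $U$-statistics having mean zero. The main part of the proof shows that these statistics carry all the information that Dabrowska's estimate loses.

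Section 2.1 contains notation. The symmetry is described in Section 2.2, where it is shown to characterize independent censoring for stopped data. A lower bound is given in Section 2.3, and the estimate that attains it is defined in Section 2.4. Section 2.5 gives a version that is a probability distribution, and Section 2.6 discusses related work. The proofs are in Section 3.

## 2. Statement of Results

### 2.1. Preliminaries

Let $\mathbb L$ consist of the *failure points* $(y,1)$ and the *censoring points* $(y,0)$, $0<y<\infty$, together with a largest point $\infty$. Order $\mathbb L$ by $y$, with $(y,1)<(y,0)$. Give it the Borel sets of two copies of $(0,\infty)$ and a point. Set $\mathcal O=\mathbb L^k$ and $e=(\infty,\dots,\infty)$, and let $\wedge$ denote the coordinatewise minimum.

Identify a finite $T_j$ with $(T_j,1)$ and a finite $C_j$ with $(C_j,0)$. Then $T$ lies in the set $\mathcal O_T$ of points having no censoring coordinate, $C$ lies in the set $\mathcal O_C$ of points having no failure coordinate, and

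$$O=T\wedge C.$$

Let $P$ denote the distribution of $O$. Let $\|\cdot\|$ be the norm of $L^2(P)$, and let $L^2_0(P)$ be the subspace of functions having mean zero. The total variation norm is denoted by $\|\cdot\|_1$.

An *orthant* is a set $U=U_1\times\dots\times U_k$ in which each $U_j$ is a nonempty upper subset of $\mathbb L$. The map $\pi_U$ replaces each coordinate $z_j\in U_j$ by $\infty$. For $t\in[0,\infty)^k$, set $U(t)=\{z:z_j>(t_j,1)\text{ for all }j\}$, with no restriction on $z_j$ if $t_j=0$. Then $P(U(t))=H(t)$. Applying $\pi_{U(t)}$ is referred to as *stopping* the data at $t$.

Let $Q$ be a distribution on $\mathcal O$ having finite support. Dabrowska's product limit is

$$D_t(Q)=\prod_{B\ne\emptyset}\ \prod_{s_B\le t_B}\ \prod_{A\subset B}Q\{z: z_j\ge(s_j,1)\text{ for }j\in B,\ z_j>(s_j,1)\text{ for }j\in A\}^{(-1)^{\#(B\setminus A)}}.\tag{2.1}$$

Here $B\subset\{1,\dots,k\}$, and $s_j$ ranges over the failure times that $Q$ charges in coordinate $j$. Set $D_t(Q)=0$ if $Q(U(t))=0$. Dabrowska's estimate is $D_t(P_n)$, where $P_n$ is the empirical distribution of the sample $O_1,\dots,O_n$.

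### 2.2. A Symmetry of Pairs

The *comparison* of $x,x'\in\mathcal O$ is the point $x\wedge x'$ with a mark attached to each finite coordinate. The mark is $+$, $-$ or $\pm$ according as the minimum is attained by $x$ only, by $x'$ only, or by both. Denote the comparison by $x^+\wedge x'^-$. Let $\sigma$ be the map that interchanges $+$ and $-$ in the censoring coordinates and changes nothing else.

**Theorem 1** *Let $O$ and $O'$ be independent, each having distribution $P$.*

*(i) If $P$ arises from independent censoring, then the distribution of $O^+\wedge O'^-$ is invariant under $\sigma$.*

*(ii) Conversely, let $P$ be any distribution on $\mathcal O$ that has this invariance and satisfies $P\{e\}>0$. Then $P$ is the distribution of $T\wedge C$ for some independent $T$ and $C$.*

The assumption $P\{e\}>0$ holds for data stopped at a point where a subject can be at risk. When $k=1$ the invariance holds for every $P$, in agreement with the nonidentifiability theorem of Tsiatis (1975).

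### 2.3. The Information Bound

Let $\mathcal S$ be the space of functions $\chi\in L^2_0(P)$ such that, for every $s\in[0,\infty)^k$,

$$E[\chi(O)\,\mathrm{ind}(T>s)\mid C]\ \text{ is almost surely constant on }\{C\ge s\}.\tag{2.2}$$

Taking $s=0$ gives $E(\chi\mid C)=0$. The space $\mathcal S$ is closed. Its members are the perturbations that preserve $G$ and leave $T$ independent of $C$ as far as follow-up extends.

For $\bar G(t)>0$, let $\psi_t$ be the orthogonal projection onto $\mathcal S$ of

$$\varphi_t=\mathrm{ind}(T>t,\,C\ge t)/\bar G(t),$$

and set $V(t)=\|\psi_t\|^2$.

Let $\ell$ be a bounded, continuous, nonnegative, even function that is nondecreasing on $[0,\infty)$. Let $Z$ be standard normal, and let $S'$ denote the survival function of a distribution $F'$.

**Theorem 2** *Let $F$ and $G$ be arbitrary, and suppose $\bar G(t)>0$. Then*

$$\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_{\|F'-F\|_1\le\eta}E_{F',G}\,\ell\big(\sqrt n\,[\tilde S-S'(t)]\big)\ \ge\ E\,\ell\big(\sqrt{V(t)}\,Z\big).$$

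*The infimum is over all estimates, including those that use knowledge of $G$.*

The classical bound is obtained from the closure $\mathcal S_0$ of the set of scores $E[a(T)\mid O]$, $a\in L_0^2(F)$; see Bickel, Klaassen, Ritov and Wellner (1993). It is the squared norm $V_0(t)$ of the projection of $\varphi_t$ onto $\mathcal S_0$. Set

$$\mathcal T=\{t\in[0,\infty)^k:\Pr(T_j>t_j,\,C_j\ge t_j)>0\text{ for }1\le j\le k\}.$$

**Theorem 3** *(i) $\mathcal S_0\subset\mathcal S$, with equality if $\bar G$ is bounded away from zero on $\mathcal T$.*

*(ii) There are bivariate distributions $F$ and $G$ such that $H>0$ on $[0,\infty)^2$ and $V(t)>V_0(t)$ for some $t$.*

Thus the classical bound can be unattainable in the minimax sense of Theorem 2, even when $F$ is identifiable and $G$ is known.

### 2.4. Weighted Product-Limit Estimation

A comparison $z$ consists of a vector of times $y(z)\in(0,\infty]^k$ and a label $b(z)$ listing the types and marks of its coordinates. There are $7^k$ labels. Let $\mathcal H$ be the $L^2$ space of functions of $(s,b)$, $s\in(0,\infty)^k$, relative to the product of $\exp(-\sum_j s_j)\,ds$ and counting measure. Denote its inner product by $\langle\cdot,\cdot\rangle$, and its norm and operator norm by $|\cdot|$. Define $f(z)\in\mathcal H$ by

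$$f(z)(s,b)=\mathrm{ind}\big(y(z)>s,\ b(z)=b\big).$$

For $x,x'\in\mathcal O$, write $z=x^+\wedge x'^-$ and $z'=x'^+\wedge x^-$, and set

$$u(x,x')=\tfrac12\big[f(z)-f(\sigma z)+f(z')-f(\sigma z')\big].$$

This kernel is bounded and symmetric, and $Eu(O,O')=0$ by Theorem 1. Set

$$\bar u=\frac1{n^2}\sum_{i,l}u(O_i,O_l),\qquad \hat\zeta_i=\frac2n\sum_l u(O_i,O_l)-2\bar u,\qquad \hat\Sigma=\frac1n\sum_i\hat\zeta_i\otimes\hat\zeta_i.$$

Given $\rho=\rho_n>0$, define the weights

$$w_i=\frac1n\Big(1-\big\langle\hat\zeta_i,(\hat\Sigma+\rho)^{-1}\bar u\big\rangle\Big),\qquad1\le i\le n.\tag{2.3}$$

They sum to one. If any of them fails to be positive, replace them all by $1/n$. Let $\hat P$ put mass $w_i$ at $O_i$, and set

$$\hat S(t)=D_t(\hat P).$$

The weights (2.3) minimize a linearized measure of asymmetry plus a quadratic penalty. To compute them, let $\Gamma$ be the $n\times n$ matrix with entries $\langle\hat\zeta_i,\hat\zeta_l\rangle$. Then the vector $(1/n-w_i)$ equals $(\Gamma+n\rho I)^{-1}$ applied to the vector $(\langle\hat\zeta_i,\bar u\rangle)$. The inner products are available in closed form.

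The kernel vanishes if $k=1$ or if there is no censoring. In particular, $\hat S$ is the Kaplan–Meier estimate when $k=1$.

**Condition 1** *For each $t\in\mathcal T$, either $S(t)>0$ or $\bar G(t)>0$.*

Suppose follow-up ends at $\tau$, so that $C\le\tau$. Then Condition 1 holds if $\Pr(T>\tau)>0$ or $\Pr(C=\tau)>0$. Kooperberg, Stone and Truong (1995) assume univariate, conditional versions of both inequalities.

**Condition 2** *$\rho\to0$ and $n\rho^4\to\infty$.*

**Theorem 4** *Suppose Conditions 1 and 2 hold. If $H(t)>0$, then*

$$\hat S(t)-S(t)=\frac1n\sum_i\psi_t(O_i)+o_P(n^{-1/2}).$$

*For every $\eta>0$, the process $\sqrt n(\hat S-S)$ converges weakly, in the supremum norm on $\{t:H(t)\ge\eta\}$, to a tight centered Gaussian process having covariance $E(\psi_s\psi_t)$.*

**Corollary 1** *Suppose Conditions 1 and 2 hold and $H(t)>0$. Then*

$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|F'-F\|_1+\|G'-G\|_1\le\eta}E_{F',G'}\,\ell\big(\sqrt n\,[\hat S(t)-S'(t)]\big)=E\,\ell\big(\sqrt{V(t)}\,Z\big).$$

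Hence, under Condition 1, the bound in Theorem 2 is exact and ignorance of $G$ costs nothing. A single choice of penalty, such as $\rho=n^{-1/5}$, serves for all these distributions. When $\mathcal S=\mathcal S_0$, the function $\psi_t$ is the usual efficient influence function.

Without Condition 1, the proof still shows that $\hat S(t)$ is asymptotically normal when $H(t)>0$, with asymptotic variance at most that of Dabrowska's estimate. Whether it is then always efficient is not settled here.

### 2.5. An Estimate That Is a Distribution

Dabrowska's estimate can assign negative mass (Pruitt, 1991). For stopped data, this defect can be removed without loss of efficiency.

**Condition 3** $P\{e\}>0$.

For $x\in\mathcal O_T$, let $\hat G(x)$ be the product-limit estimate of $\bar G(x)$ computed from $\hat P$ with the roles of failure and censoring interchanged. A formula is given in Section 3.5. This estimate is positive whenever $\hat P\{e\}>0$. On that event, let $\hat F$ be the probability distribution that puts mass proportional to $w_i/\hat G(O_i)$ at each $O_i\in\mathcal O_T$. Otherwise let $\hat F$ be the unit mass at $e$.

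**Theorem 5** *Suppose Conditions 2 and 3 hold, and let $a$ be a bounded Borel function. Then*

$$\int a\,d\hat F-\int a\,dF=\frac1n\sum_i\psi_a(O_i)+o_P(n^{-1/2}),$$

*where $\psi_a$ is the efficient influence function; that is, the projection of $a(T)\,\mathrm{ind}(T\le C)/\bar G(T)$ onto $\mathcal S_0$.*

### 2.6. Other Related Work

Gill (1994) surveys the multivariate problem and treats the product limit (2.1) for general $k$. The closest earlier efficiency theorem is that of van der Laan (1996), described in Section 1. Quale, van der Laan and Robins (2006) give bivariate estimates that are efficient at a working model. The preprint arXiv:2612.23427 (2026) obtains asymptotically linear bivariate estimates under bounded variation conditions on conditional hazards. The influence functions of its hazard estimates are efficient in a larger model.

Several ingredients used here are borrowed.

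- Reweighting a sample to satisfy moment restrictions is treated by Bickel, Ritov and Wellner (1991) and Qin and Lawless (1994). The quadratic regularization of a continuum of restrictions is due to Carrasco and Florens (2000).
- Comparisons of censored pairs occur in the concordance test of Oakes (1982), which concerns dependence between two survival times.
- The logarithm in Section 3.1 is a signed analogue of the exponent measure of Balkema and Resnick (1977).
- The treatment of the quadratic remainder in Lemma 8 follows the Helly–Bray technique used by Gill, van der Laan and Wellner (1995).

Berrett (2024) connects ANOVA decompositions with efficiency for data missing completely at random. An anchored ANOVA decomposition plays a related role in Section 3.2.

Covariates can be included as coordinates of $T$ that are never censored, provided that censoring is independent of them. Censoring that depends on covariates is not treated here.

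## 3. Proofs

### 3.1. Proof of Theorem 1

For finite signed measures $\alpha$ and $\beta$ on $\mathcal O$, let $\alpha*\beta$ be the image of $\alpha\times\beta$ under $\wedge$. With this product and the norm $\|\cdot\|_1$, these measures form a commutative Banach algebra. Write $[x]$ for the unit mass at $x$ and $1=[e]$ for the identity. Independent censoring means that

$$P=F*G.$$

For an orthant $U$ we have $(\alpha*\beta)(U)=\alpha(U)\beta(U)$. Let $\alpha^U$ be the image of $\alpha$ under $\pi_U$. Then $\alpha\mapsto\alpha^U$ is a homomorphism and $\alpha^U\{e\}=\alpha(U)$. If $\nu$ is carried by $\mathcal O_T$ and $\mu$ by $\mathcal O_C$, then

$$(\nu*\mu)(dx)=\mu\{c:c\ge x\}\,\nu(dx)\ \text{ on }\mathcal O_T,\qquad(\nu*\mu)(dc)=\nu\{x:x\ge c\}\,\mu(dc)\ \text{ on }\mathcal O_C.\tag{3.1}$$

**Lemma 1** *Let $Q$ be a distribution with $Q\{e\}\ge\eta>0$. Then $\|(1-Q)^m\|_1\le(m^k+1)(1-\eta)^m$. Hence*

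$$Q^{-1}=\sum_{m\ge0}(1-Q)^m\qquad\text{and}\qquad\log Q=-\sum_{m\ge1}\frac{(1-Q)^m}m$$

*converge, with norms bounded in terms of $k$ and $\eta$. Moreover, $\exp(\log Q)=Q$, and $\log(Q*Q')=\log Q+\log Q'$ for any two such distributions.*

*Proof.* Let $Z_1,\dots,Z_m$ be a sample from $Q$, and let $|a|\le1$. Then

$$\int a\,d(1-Q)^m=E\sum_{A\subset\{1,\dots,m\}}(-1)^{\#A}\,a\Big(\bigwedge_{i\in A}Z_i\Big).$$

The sum vanishes if some $Z_i=e$, so it suffices to bound it by $m^k+1$.

For each $j$, order the indices by the $j$th coordinates of the $Z_i$, breaking ties by index. Let $i_j(A)$ be the first member of $A$ in this order. Group the nonempty sets $A$ according to $(i_1(A),\dots,i_k(A))$. There are at most $m^k$ groups, and the minimum is constant on each. Each group has the form $\{A:A_0\subset A\subset A_1\}$, so its signs sum to $0$ or $\pm1$. This proves the bound.

Termwise differentiation is now justified along polynomial paths $Q_v$ of such distributions, and it gives

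$$\frac{d}{dv}\log Q_v=Q_v^{-1}*\frac{dQ_v}{dv}.\tag{3.2}$$

Take $Q_v=(1-v)1+vQ$. Then $Q_v*\exp(-\log Q_v)$ and $\log(Q_v*Q')-\log Q_v$ have derivative zero, which proves the two identities. $\square$

If $Q$ is carried by $\mathcal O_T$ or by $\mathcal O_C$, then so are $Q^{-1}$ and $\log Q$. Also, $(\log Q)(U)=\log Q(U)$ for orthants $U$, so $\log Q$ has total mass zero.

The marked points also form a commutative semigroup. In each coordinate, keep the smaller point with its mark, and unite the marks when the points are equal. The maps $x\mapsto x^+$ and $x\mapsto x^-$, which give one mark to all finite coordinates, are homomorphisms, and $\sigma$ is an automorphism. Write $\alpha^+$ and $\alpha^-$ for the corresponding images of $\alpha$. The comparison of two independent observations has distribution $P^+*P^-$.

**Lemma 2** *Suppose $L$ has total mass zero and $L^++L^-$ is invariant under $\sigma$. Then $L=L_T+L_C$ for unique measures $L_T$ on $\mathcal O_T$ and $L_C$ on $\mathcal O_C$ having total mass zero.*

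*Proof.* Let $A$ be a Borel set of points having both a failure coordinate and a censoring coordinate. Then $(L^++L^-)(A^+)=L(A)$. Every point of $\sigma A^+$ has both a mark $+$ and a mark $-$, so $(L^++L^-)(\sigma A^+)=0$. Hence $L$ is carried by $\mathcal O_T\cup\mathcal O_C$. These sets meet only in $e$, and there is exactly one way to divide the mass at $e$. $\square$

Part (i) of Theorem 1 follows from $P^+*P^-=F^+*F^-*G^+*G^-$, since $\sigma$ fixes the first two factors and interchanges the last two.

For (ii), set $L=\log P$. Apply Lemma 1 on $\mathbb L^{2k}$ to $P\times P=(P\times1)*(1\times P)$, and take images under the homomorphism $(x,x')\mapsto x^+\wedge x'^-$. This gives

$$L^++L^-=-\sum_{m\ge1}\frac{(1-P^+*P^-)^m}{m},$$

which is invariant under $\sigma$. By Lemma 2, $P=F*G$, where $F=\exp L_T$ and $G=\exp L_C$ have total mass one. Now $G\{c\ge x\}=\exp(L_C\{c\ge x\})>0$, so $F\ge0$ by (3.1). Similarly $G\ge0$.

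### 3.2. Proof of Theorem 2

For $x\in\mathcal O_T$, let $x^A$ be obtained by replacing the coordinates outside $A$ by $\infty$. For $B\neq\emptyset$, set

$$\kappa(x_B)=\sum_{A\subset B}(-1)^{\#(B\setminus A)}[x^A].$$

This is the product of the measures $[x^{\{j\}}]-1$, $j\in B$. Hence $\kappa(x_B)*[c]=0$ unless $x_B<c_B$ in the order of $\mathbb L$. We have the anchored ANOVA decomposition

$$[x]=1+\sum_{B\ne\emptyset}\kappa(x_B).\tag{3.3}$$

For a measure $\nu$ on $\mathcal O_T$, let $\nu_B$ be its marginal on $B$, restricted to vectors with finite coordinates. Set $\bar G_B(x_B)=G\{c:c_B>x_B\}$. Then $\|\kappa(x_B)*G\|_1\le2^k\bar G_B(x_B)$. Consequently, if $h=(h_B)$ is a family of functions with $\int h_B^2\bar G_B\,dF_B<\infty$, then

$$\Lambda(h)=\sum_{B\ne\emptyset}\int\big(\kappa(x_B)*G\big)\,h_B(x_B)\,F_B(dx_B)$$

is a finite signed measure. Let $\mathcal L_T$ be the set of these measures. Define $\mathcal L_C$ in the same way, with $T$ and $C$ interchanged.

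Let $F^\circ$ be the average of the distributions of the $2^k$ vectors $T^A$. We use three facts.

(a) Let $h^M$ be $h$ truncated at $\pm M$, and set $\nu_M=\sum_B\int\kappa(x_B)h_B^M\,dF_B$. Then $\nu_M$ has total mass zero, its variation is bounded by a multiple of $F^\circ$, and $\nu_M*G=\Lambda(h^M)\to\Lambda(h)$ in total variation.

(b) If $a\in L_0^2(F)$ and $\chi=E[a(T)\mid O]$, then $\chi P=(aF)*G$. By (3.3), this equals $\Lambda(h)$ with $h_B=E[a(T)\mid T_B]$.

(c) If $U$ is an orthant with $G(U)>0$, then $\Lambda(h)^U=\nu*G^U$, where

$$\nu=\sum_{B\ne\emptyset}\int_{\{x_j\notin U_j,\ j\in B\}}\kappa(x_B)\,h_B\,dF_B.$$

Indeed, $\kappa(x_B)^U$ equals $\kappa(x_B)$ on the indicated set and vanishes off it. The measure $\nu$ is finite because $\bar G_B\ge G(U)$ on that set.

**Lemma 3** *A function $\chi\in L_0^2(P)$ belongs to $\mathcal S$ if and only if $\chi P\in\mathcal L_T$. If $\chi P\in\mathcal L_C$, then $E(\chi\mid T)=0$.*

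*Proof.* For $z\in\mathcal O$ with censoring coordinates $A$, let $K(z,\cdot)$ be the conditional distribution of $C$ given that $C_A=z_A$ and $C_j\ge z_j$ for $j\notin A$. Compute it from a fixed regular conditional distribution of $C$ given $C_A$, and define it arbitrarily where the denominator vanishes. For every fixed $x\in\mathcal O_T$, $K(x\wedge C,\cdot)$ is a conditional distribution of $C$ given $x\wedge C$. Hence $K(O,\cdot)$ is a conditional distribution of $C$ given $O$. Moreover, for an orthant $U$, a Borel set $D\subset U$ and a finite signed measure $\nu$ on $\mathcal O_T$,

$$\int_UK(z,D)\,(\nu*G)(dz)=\nu(U)G(D).$$

If $\chi P\in\mathcal L_T$, it follows from (a) that

$$E[\chi\,\mathrm{ind}(T\in U,\,C\in D)]=\int_UK(z,D)\chi(z)\,P(dz)=\lim_M\nu_M(U)G(D).$$

This gives (2.2). With $U=\mathcal O$ it gives $E(\chi\mid C)=0$, and the last assertion of the lemma follows by symmetry.

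Conversely, let $\chi\in\mathcal S$ and set $q_B(T_B,C)=E(\chi\mid T_B,C)$. By (2.2) and inclusion–exclusion, $E[\chi\,\mathrm{ind}(T_B\le r_B)\mid C]$ is constant on $\{C_B\ge s_B\}$ whenever $r_B\le s_B$. Hence $q_B$ is almost surely a function of $T_B$ alone on $\{T_B\le s_B\le C_B\}$.

Let each $s_j$ range over the rationals and the finite atoms of $T_j$. For fixed finite $x_B$, the sets $\{c_B\ge s_B\}$ with $s_B\ge x_B$ form a countable family directed under inclusion. For almost every $x_B$, their union is $\{c_B\ge x_B\}$ up to a $G$-null set. Thus $q_B=h_B(T_B)$ on the event that all coordinates of $O$ in $B$ are failures, for some $h_B$ with $\int h_B^2\bar G_B\,dF_B\le\|\chi\|^2$.

By (3.3), $[O]=[C]+\sum_B\kappa(T_B)*[C]$. Multiply by $\chi$ and take expectations, conditioning the first term on $C$ and the term indexed by $B$ on $(T_B,C)$. The result is $\chi P=\Lambda(h)$. $\square$

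To prove Theorem 2, we may suppose that $V=V(t)>0$. Write $\psi_tP=\Lambda(h)$, and let $\nu_M$ be as in (a). For $0<\eta<1$, set $F_\eta=(1-\eta)F+\eta F^\circ$ and $P_\eta=F_\eta*G$. Define

$$\|\alpha\|_\eta=\sup\Big\{\int a\,d\alpha:\ a\text{ bounded},\ \int a^2dP_\eta\le1\Big\}.$$

For small $|v|$, the measures $F_\eta+v\nu_M$ are distributions. The corresponding family of observed distributions is linear in $v$ and has a bounded score. Its Fisher information at $v=0$ is $I_M=\|\nu_M*G\|_\eta^2$.

Since $P_\eta\ge(1-\eta)P$, we have $\|\psi_tP\|_\eta^2\le V/(1-\eta)$. Also, $Ea^2(T^A\wedge C)\le(2^k/\eta)\int a^2dP_\eta$ for every $A$. The Schwarz inequality therefore gives

$$\|\Lambda(h-h^M)\|_\eta\le2^k(2^k/\eta)^{1/2}\sum_B\Big(\int(h_B-h_B^M)^2\bar G_B\,dF_B\Big)^{1/2}\to0.$$

Thus $\limsup_MI_M\le V/(1-\eta)$. The derivative of the survival probability at $t$ along the family is

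$$d_M=\nu_M(U(t))=\frac{(\nu_M*G)(U(t))}{\bar G(t)}\ \longrightarrow\ E(\varphi_t\psi_t)=V.$$

In particular, $I_M>0$ for large $M$.

Hájek's local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to this family. It states that the limiting maximum risk of any sequence of estimates, over alternatives $v=O(n^{-1/2})$, is at least $E\ell(d_MZ/\sqrt{I_M})$. These alternatives eventually lie within $3\eta$ of $F$. Since $\liminf_Md_M^2/I_M\ge(1-\eta)V$, the theorem follows on letting $M\to\infty$ and then $\eta\downarrow0$.

### 3.3. Proof of Theorem 3

The inclusion $\mathcal S_0\subset\mathcal S$ follows from (b) and Lemma 3.

Suppose $\bar G$ is bounded away from zero on $\mathcal T$, and set $U=\bigcap_{t\in\mathcal T}U(t)$. Since $\mathcal T$ is a product of intervals, $G(U)>0$. On the event $O_j\in U_j$, the variable $O_j$ is almost surely constant. Thus $O$ is almost surely a function of $\pi_UO$.

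Let $\chi\in\mathcal S$, and write $\chi=a(\pi_UO)$. By Lemma 3 and (c), $aP^U=\nu*G^U$ for some $\nu$ on $\mathcal O_T$ having total mass zero. By (3.1) and $G^U\{e\}>0$, we have $\nu=aF^U$ and $a\in L_0^2(F^U)$. Hence $\chi=E[a(\pi_UT)\mid O]\in\mathcal S_0$. This proves (i).

For (ii), let $F$ give positive mass to exactly the points $(l,l)$ and $(l+2,l)$, $l=1,2,\dots$. Define

$$r(l,l)=(-1)^l,\qquad r(l+2,l)=-(-1)^l,\qquad a_m(x)=\mathrm{ind}(x_2\le m)\,r(x)/F\{x\}.$$

Let $C$ take each of the values $(\infty,\frac12)$ and $(\frac12,\infty)$ with probability $\frac13$. Let it take the value $(m,m)$ with probability $g_m>0$ for $m\ge1$, where $\sum_m g_m=\frac13$ and $\sum_mg_m\int a_m^2dF<\infty$. Then $H>0$ everywhere. Set

$$\chi=\begin{cases}\dfrac{\mathrm{ind}(T_1=2)}{\Pr(T_1=2)}-\dfrac{\mathrm{ind}(T_1=1)}{\Pr(T_1=1)}&\text{if }C=(\infty,\frac12),\\[2mm]0&\text{if }C=(\frac12,\infty),\\[1mm]E[a_m(T)\mid O,C]&\text{if }C=(m,m).\end{cases}$$

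This is a function of $O$. Indeed, $C$ is determined by $O$ if some coordinate is censored, and otherwise $\chi=r(T)/F\{T\}$. It is square integrable by the choice of $g_m$.

For $s\le(m,m)$, the conditional expectation in (2.2) at $C=(m,m)$ is

$$\sum_{l>s_2}(-1)^l\big[\mathrm{ind}(l>s_1)-\mathrm{ind}(l+2>s_1)\big],$$

which does not depend on $m$. It equals $\mathrm{ind}(1\le s_1<2)$ if $s_2\le\frac12$, and it equals zero if $s_1\le\frac12$. These are also the values at $C=(\infty,\frac12)$ and $C=(\frac12,\infty)$, respectively. Thus $\chi\in\mathcal S$.

Now consider the observable function

$$\xi=\mathrm{ind}\big(T_1\text{ odd},\,C=(\infty,\tfrac12)\big)-\mathrm{ind}\big(T_2\text{ odd},\,C=(\tfrac12,\infty)\big).$$

Since $T_1$ and $T_2$ have the same parity, $E(\xi\mid T)=0$, so $\xi\perp\mathcal S_0$. But $E(\chi\xi)=-\frac13$. Hence $\mathcal S$ contains a nonzero function $\chi'\perp\mathcal S_0$.

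Suppose that $V=V_0$ everywhere. Then every $\psi_t$ lies in $\mathcal S_0$, so $E(\chi'\varphi_t)=0$ for all $t$. Thus all the constants in (2.2) vanish for $\chi'$. The proof of Lemma 3 then gives $\chi'P=\Lambda(0)=0$, a contradiction.

### 3.4. Proof of Theorem 4 and Corollary 1

Set $\zeta(x)=2\int u(x,x')P(dx')$. Let $\Pi$ be the orthogonal projection onto the closure of $\{\langle v,\zeta\rangle:v\in\mathcal H\}$, which is a subspace of $L_0^2(P)$. Call $\chi\in L^2_0(P)$ *admissible* if

$$\alpha=(\chi P)^+*P^-+P^+*(\chi P)^-$$

is invariant under $\sigma$. Observe that $E(\chi\zeta)=\int(f-f\circ\sigma)\,d\alpha$. By right continuity in $s$, a signed measure on the marked points is determined by its integral of $f$. Hence $\chi$ is admissible if and only if $\Pi\chi=0$.

Two further observations are needed. First, $\pi_U$ acts on marked points and commutes with $\sigma$. So if $\chi$ is admissible for $P$, then $E(\chi\mid\pi_UO)$ is admissible for $P^U$.

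Second, $\chi$ is admissible whenever $\chi P$ lies in $\mathcal L_T$ or $\mathcal L_C$. Indeed, if $\chi P$ is replaced by $\nu*G$ or by $F*\mu$, then $\alpha$ becomes

$$(\nu^+*F^-+F^+*\nu^-)*G^+*G^-\qquad\text{or}\qquad F^+*F^-*(\mu^+*G^-+G^+*\mu^-).$$

Both measures are invariant, and invariance passes to the limit in (a).

**Lemma 4** *Suppose $P\{e\}>0$ and $\chi$ is admissible. Then*

$$\chi P=\nu*G+F*\mu$$

*for unique measures $\nu$ on $\mathcal O_T$ and $\mu$ on $\mathcal O_C$ having total mass zero. Moreover, $\nu=aF$ and $\mu=gG$ with $a\in L_0^2(F)$ and $g\in L_0^2(G)$, and $g(e)^2P\{e\}\le\|\chi\|^2$.*

*Proof.* Set $L=P^{-1}*(\chi P)$. The inverse of $P^+*P^-$ is invariant under $\sigma$, and its product with $\alpha$ is $L^++L^-$. Lemma 2 gives the existence and uniqueness of $\nu=F*L_T$ and $\mu=G*L_C$.

By (3.1), $\nu=aF$ with $a(x)=\chi(x)-\mu\{c\ge x\}/G\{c\ge x\}$. This function belongs to $L^2(F)$ because $G\{c\ge x\}\ge G\{e\}>0$. The argument for $\mu$ is the same.

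Thus $\chi=E[a(T)\mid O]+E[g(C)\mid O]$. The first term belongs to $\mathcal S$, so it has conditional mean zero given $C$ and is orthogonal to the second. The second term therefore has norm at most $\|\chi\|$, and it equals $g(e)$ when $O=e$. $\square$

The next lemma removes one of the two atoms required in Lemma 4.

**Lemma 5** *Suppose $F\{e\}>0$ or $G\{e\}>0$, and let $\chi$ be admissible. Then $\chi=\chi_1+\chi_2$, where $\chi_1$ and $\chi_2$ are orthogonal members of $L_0^2(P)$ with $\chi_1P\in\mathcal L_T$ and $\chi_2P\in\mathcal L_C$.*

*Proof.* We treat the case $F\{e\}>0$. The other case follows by interchanging $T$ and $C$ in the argument.

For each orthant $U$ with $G(U)>0$, Lemma 4 gives

$$(\chi P)^U=\nu_U*G^U+F^U*\mu_U.\tag{3.4}$$

By uniqueness, $(\mu_U)^{U'}=\mu_{U'}$ whenever $U\subset U'$. The number $\gamma(U)=\mu_U\{e\}/G(U)$ satisfies

$$\gamma(U)^2\,G(U)\le\|\chi\|^2/F\{e\}.\tag{3.5}$$

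We need a covering property. Fix $B\neq\emptyset$ and a Borel set $D$. Then the set of $x_B$ with $G\{c\in D:c_B>x_B\}>0$ is covered by countably many boxes $\{x_B\le s_B\}$ with $G\{c\in D:c_B>s_B\}>0$. To see this, keep $x_j$ fixed if its time is an atom of $C_j$, and otherwise increase its time slightly to a rational number.

*Construction of the first component.* Restrict $\chi P$ to the points whose coordinates in $B$ are all failures, and take the marginal on $B$. The result has the form $\chi_B\bar G_BF_B$, where $\int\chi_B^2\bar G_B\,dF_B\le\|\chi\|^2$. Where $\bar G_B>0$, set

$$h_B(x_B)=\chi_B(x_B)-\gamma\big(\{z:z_B>x_B\}\big),$$

and set $h_B=0$ elsewhere. If $G(U)>0$ and $x_j\notin U_j$ for $j\in B$, the subtracted term equals $\mu_U\{c_B>x_B\}/\bar G_B(x_B)$. By the covering property, $h_B$ is measurable. By (3.5), $\int h_B^2\bar G_B\,dF_B<\infty$.

Taking the same marginal in (3.4) gives

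$$\chi_B\bar G_BF_B=\bar G_B\,(\nu_U)_B+\mu_U\{c_B>x_B\}\,F_B\qquad\text{on }\{x_j\notin U_j,\ j\in B\}.$$

Thus $(\nu_U)_B=h_BF_B$ on this set, and $(\nu_U)_B$ vanishes off it. By (3.3) and (c), $\Lambda(h)^U=\nu_U*G^U$.

*Construction of the second component.* Set

$$\mu=F^{-1}*\big(\chi P-\Lambda(h)\big).$$

Then $\mu^U=\mu_U$ whenever $G(U)>0$. Let $F'$ be the convolution of $F^\circ$ with the variation measure of $F^{-1}$. By (a), $\mu$ is absolutely continuous with respect to $F'*G$.

We claim that $\mu$ is carried by $\mathcal O_C$. Consider a set

$$A=\{z:z_B\in A_B,\ z_j\in U_j\text{ for }j\notin B\},$$

where $B\ne\emptyset$, $A_B$ is a Borel set of vectors of failure points, and the $U_j$ are upper sets. Split $A_B$ according as $G\{c:c_B>x_B,\ c_j\in U_j\text{ for }j\notin B\}$ is zero or positive. The first part contributes an $F'*G$-null set.

By the covering property, the second part is a countable disjoint union of Borel pieces, each lying in a box $\{x_B\le s_B\}$ such that

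$$U=\{z:z_B>s_B,\ z_j\in U_j\text{ for }j\notin B\}$$

has $G(U)>0$. The corresponding piece of $A$ is the inverse image under $\pi_U$ of a set disjoint from $\mathcal O_C$. Its $\mu$-measure is zero because $\mu^U=\mu_U$. Hence $\mu(A)=0$.

The upper sets, together with the Borel sets of failure points, form a $\pi$-system that generates the Borel sets of $\mathbb L$. It follows that, for each $j$, $\mu$ vanishes on all Borel subsets of $\{z:z_j\text{ is a failure point}\}$. This proves the claim.

Now restrict the equation $\chi P=\Lambda(h)+F*\mu$ to $\mathcal O_C$. By (3.1), $\mu=gG$, where

$$g(c)=\chi(c)-\frac1{F\{x\ge c\}}\sum_{B\ne\emptyset}(-1)^{\#B}\int_{x_B<c_B}h_B\,dF_B.$$

We have $F\{x\ge c\}\ge F\{e\}$ and

$$\int\Big(\int_{x_B<c_B}h_B\,dF_B\Big)^2G(dc)\le\int h_B^2\bar G_B\,dF_B.$$

Thus $g\in L^2(G)$, and its mean is zero because $\mu$ has total mass zero.

Set $\chi_2=E[g(C)\mid O]$ and $\chi_1=\chi-\chi_2$. Then $\chi_1P=\Lambda(h)$, and $\chi_2P\in\mathcal L_C$ by the analogue of (b). Finally, $E(\chi_1\mid C)=0$ by Lemma 3, so $\chi_1\perp\chi_2$. $\square$

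We next express the product limit in the algebra. For a distribution $Q$ with $Q(U)>0$, set

$$D_U(Q)=\exp\big\{(\log Q^U)(\mathcal O_C)\big\}.\tag{3.6}$$

If $Q$ has finite support and $U=U(t)$, this is (2.1). To verify it, write the indicator of $\mathcal O_C$ on the support of $\log Q^U$ as

$$\prod_j\Big(1-\sum_{s_j\le t_j}\big[\mathrm{ind}(z_j\ge(s_j,1))-\mathrm{ind}(z_j>(s_j,1))\big]\Big).$$

Expand the product, and use $(\log Q^U)(U')=\log Q(U')$ for orthants $U'\supset U$.

Under the model, $\log P^U=\log F^U+\log G^U$. The two terms give $\mathcal O_C$ the masses $\log F(U)$ and $0$. Thus $D_U(P)=F(U)$. Define

$$\phi_U(z)=F(U)\Big\{\big((P^U)^{-1}*[\pi_Uz]\big)(\mathcal O_C)-1\Big\}.$$

This function is bounded and has mean zero. By Lemma 8 below, it is the influence function of the product limit.

For $\nu$ on $\mathcal O_T$ and $\mu$ on $\mathcal O_C$ having total mass zero,

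$$\begin{aligned}\int\phi_U\,d(\nu*G)&=F(U)\big((F^U)^{-1}*\nu^U\big)\{e\}=\nu(U),\\ \int\phi_U\,d(F*\mu)&=F(U)\big((G^U)^{-1}*\mu^U\big)(\mathcal O)=0.\end{aligned}\tag{3.7}$$

Write $\phi=\phi_{U(t)}$. Passing to the limit by (a), we obtain

$$E(\phi\chi)=E(\varphi_t\chi)\ \text{ if }\chi P\in\mathcal L_T,\qquad E(\phi\chi)=0\ \text{ if }\chi P\in\mathcal L_C.\tag{3.8}$$

**Lemma 6** *Suppose Condition 1 holds and $H(t)>0$. Then $\phi-\Pi\phi=\psi_t$.*

*Proof.* The function $\chi=\phi-\Pi\phi$ is admissible. Choose $t\le\tau_1\le\tau_2\le\cdots$ in $\mathcal T$ so that every point of $\mathcal T$ is at most some $\tau_m$. By Condition 1, Lemma 5 applies to the data stopped at $\tau_m$. It splits $E(\chi\mid\pi_{U(\tau_m)}O)$ as $\chi_{1m}+\chi_{2m}$, with $\|\chi_{1m}\|\le\|\chi\|$.

Both $\phi$ and $\varphi_t$ are unchanged by this stopping. Hence, by (3.8) for the stopped data,

$$\|\chi\|^2=E(\phi\chi)=E(\varphi_t\chi_{1m}).$$

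By Lemma 3 and the independence of $T$ and $C$, the function $\chi_{1m}$ satisfies (2.2) for $s\le\tau_m$. For fixed $s$, that property defines a closed subspace. So a weak limit $\chi_1$ of a subsequence satisfies (2.2) for all $s\in\mathcal T$. For $s\notin\mathcal T$ the property is trivial, since then $H(s)=0$. Thus $\chi_1\in\mathcal S$ and

$$\|\chi\|^2=E(\varphi_t\chi_1)=E(\psi_t\chi_1)\le\|\psi_t\|\,\|\chi\|.$$

On the other hand, $\psi_t$ is admissible. By (3.8),

$$E(\chi\psi_t)=E(\phi\psi_t)=E(\varphi_t\psi_t)=\|\psi_t\|^2.$$

Therefore $\|\chi-\psi_t\|^2=\|\chi\|^2-\|\psi_t\|^2\le0$. $\square$

It remains to show that the weights carry out the projection $\Pi$. Condition 2 is assumed from here on.

Let $\mathcal R$ be the class of sets $R_1\times\dots\times R_k$ in which each $R_j$ meets each copy of $(0,\infty)$ in an interval, possibly empty, and may or may not contain $\infty$. This is a Vapnik–Chervonenkis class. We use the following standard facts, each uniform in $P$ (van der Vaart and Wellner, 1996, Theorems 2.6.4, 2.8.3 and 2.14.1).

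- The $L^2(P)$ covering numbers of $\mathcal R$ grow at most polynomially.
- The process $\sqrt n(P_n-P)$ is asymptotically equicontinuous on $\mathcal R$.
- For each bounded function $g$, $E\sup_{R\in\mathcal R}|\int_Rg\,d(P_n-P)|^2$ is at most a constant times $\sup g^2/n$.

Set $\Delta=\hat P-P$ and $\Sigma=E(\zeta\otimes\zeta)$. For $a\in L^2(P)$, set

$$v_a=(\Sigma+\rho)^{-1}E(a\zeta),\qquad\Pi_\rho a=\langle v_a,\zeta\rangle.$$

The vector $v_a$ minimizes $\|a-\langle v,\zeta\rangle\|^2+\rho|v|^2$. Since the minimum is nonnegative,

$$\langle v_a,(\Sigma+\rho)v_a\rangle\le\|a\|^2.\tag{3.9}$$

For fixed $P$, the spectral theorem gives $\Pi_\rho a\to\Pi a$ in $L^2(P)$.

**Lemma 7** *The following statements hold uniformly in $F$ and $G$.*

*(i) For $|a|\le1$,*

$$\int a\,d\Delta=\int(a-\Pi_\rho a)\,d(P_n-P)+o_P(n^{-1/2}).$$

*This holds for any nonrandom sequence of such functions, and uniformly over the indicators of sets in $\mathcal R$.*

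*(ii) $\sup_{\mathcal R}|\Delta(R)|=O_P(n^{-1/2})$. Moreover, the modulus*

$$\omega_n(\varepsilon)=\sqrt n\,\sup\{|\Delta(R)-\Delta(R')|:R,R'\in\mathcal R,\ P(R\triangle R')\le\varepsilon\}$$

*tends to zero in probability as $n\to\infty$ and then $\varepsilon\downarrow0$.*

*Proof.* The kernel $u(x,x')-\zeta(x)/2-\zeta(x')/2$ is bounded and degenerate. Computing second moments gives

$$\bar u=\int\zeta\,dP_n+O_P(n^{-1})=O_P(n^{-1/2}),\qquad E|\hat\zeta_i-\zeta(O_i)|^2=O(n^{-1}).$$

Hence $|\hat\Sigma-\Sigma|=O_P(n^{-1/2})$. The inner products in (2.3) are uniformly $O_P(n^{-1/2}\rho^{-1})$, so the weights are all positive with probability tending to one. On this event,

$$\int a\,d\Delta=\int a\,d(P_n-P)-\Big\langle\frac1n\sum_ia(O_i)\hat\zeta_i,\ (\hat\Sigma+\rho)^{-1}\bar u\Big\rangle.$$

The first entry of the inner product is $E(a\zeta)+O_P(n^{-1/2})$. To get this uniformly over $\mathcal R$, apply the third standard fact to each function $x\mapsto\zeta(x)(s,b)$ and integrate over $(s,b)$. Also,

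$$|(\hat\Sigma+\rho)^{-1}-(\Sigma+\rho)^{-1}|=O_P(n^{-1/2}\rho^{-2}).$$

The error in (i) is therefore $O_P(n^{-1}\rho^{-2})$, which is $o_P(n^{-1/2})$.

For (ii), it remains to control the process $\sqrt n\int\Pi_\rho a\,d(P_n-P)$. By symmetrization, its expected supremum over a class of functions $a$ is at most a constant times that of

$$W(a)=n^{-1/2}\sum_iZ_i\,\Pi_\rho a(O_i),$$

where the $Z_i$ are standard normal and independent of each other and of the data. Given the data, $W$ is Gaussian and linear in $a$. Set $\Sigma_n=\int\zeta\otimes\zeta\,dP_n$. By (3.9), the conditional variance of $W(a)$ is

$$\langle v_a,\Sigma_nv_a\rangle\le c_n^2\|a\|^2,\qquad\text{where }c_n^2=1+|\Sigma_n-\Sigma|/\rho.$$

Here $Ec_n=O(1)$.

Dudley's inequality bounds the expected supremum of a Gaussian process by a constant times its entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.8). Hence the expected supremum of $|W|$ over the differences of indicators occurring in $\omega_n(\varepsilon)$ is at most a constant times

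$$\int_0^{\sqrt\varepsilon}\sqrt{\log(2/r)}\,dr.$$

This gives the assertion about $\omega_n$. Taking $\varepsilon=1$ and $R'=\emptyset$ gives the other assertion. $\square$

**Lemma 8** *Let $\eta>0$. Uniformly in $F$ and $G$,*

$$\sup_{U:\,P(U)\ge\eta}\Big|D_U(\hat P)-F(U)-\int\phi_U\,d\Delta\Big|=o_P(n^{-1/2}).$$

*The same holds with $P_n$ in place of $\hat P$ and $P_n-P$ in place of $\Delta$.*

*Proof.* We first show that

$$\sup_{R\in\mathcal R}|(\Delta*\Delta)(R)|=o_P(n^{-1/2}).\tag{3.10}$$

Write $(\Delta*\Delta)(R)=\int\Delta\{z:z\wedge y\in R\}\,\Delta(dy)$. The condition on $z_j$ is that either $z_j\in R_j$ and $z_j<y_j$, or else $y_j\in R_j$ and $z_j\ge y_j$. So the set in braces is a disjoint union of $2^k$ members of $\mathcal R$.

Cut the $j$th time axis at the endpoints of $R_j$ and at $O(1/\varepsilon)$ further points, so that $Y_j$ falls in each remaining open interval with probability at most $\varepsilon/k$. Treat the cut points and $\infty$ as separate cells, and separate the two types. This partitions $\mathcal O$ into at most $N(\varepsilon)$ members of $\mathcal R$, where $N(\varepsilon)$ does not depend on $R$ or $P$. As $y$ varies within a cell, each of the $2^k$ sets changes by $P$-measure at most $\varepsilon$.

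Replace $y$ by a representative of its cell. Since $\|\Delta\|_1\le2$, we get

$$|(\Delta*\Delta)(R)|\le2^k\Big(2n^{-1/2}\omega_n(\varepsilon)+N(\varepsilon)\sup_{R'\in\mathcal R}|\Delta(R')|^2\Big).$$

Now (3.10) follows from Lemma 7(ii).

With probability tending to one, $\hat P(U)\ge\eta/2$ for all the orthants in question. Taylor's formula and (3.2) then give

$$\log\hat P^U-\log P^U=(P^U)^{-1}*\Delta^U-(\Delta*\Delta)^U*\int_0^1(1-v)(P^U+v\Delta^U)^{-2}\,dv.$$

By Lemma 1, the last factor has bounded total variation. For every $y$, the set

$$R(U,y)=\{z:\pi_Uz\wedge y\in\mathcal O_C\}$$

belongs to $\mathcal R$. By (3.10), the remainder therefore gives $\mathcal O_C$ mass $o_P(n^{-1/2})$, uniformly in $U$. The linear term gives it the mass

$$\int\Delta(R(U,y))\,(P^U)^{-1}(dy)=\frac1{F(U)}\int\phi_U\,d\Delta,\tag{3.11}$$

which is uniformly $O_P(n^{-1/2})$. Exponentiating proves the first assertion. The proof for $P_n$ is the same. $\square$

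We can now prove Theorem 4. For fixed $P$ and bounded $a$, Lemma 7(i) and Chebyshev's inequality give

$$\int a\,d\Delta=\int(a-\Pi a)\,d(P_n-P)+o_P(n^{-1/2}).\tag{3.12}$$

By Lemma 8, $\hat S(t)$ has influence function $\phi-\Pi\phi$, while Dabrowska's estimate has influence function $\phi$. Condition 1 is not needed for this conclusion. Under that condition, Lemma 6 gives the first assertion of the theorem.

By (3.12) and Lemma 7(ii), $\sqrt n\Delta$ converges weakly in the supremum norm on $\mathcal R$ to a tight Gaussian process. By Lemma 8 and (3.11), the process $\sqrt n(\hat S-S)$ on $\{H\ge\eta\}$ is a bounded linear image of $\sqrt n\Delta$, apart from a uniformly negligible remainder. The second assertion follows from the continuous mapping theorem.

*Proof of Corollary 1.* By Theorem 2, only the upper bound is needed. It suffices to establish it along an arbitrary sequence $(F',G')$, depending on $n$, that converges to $(F,G)$ in total variation. Use primes for the quantities computed from this sequence. Then $\zeta'\to\zeta$ uniformly. Since inversion is continuous in a Banach algebra, $\phi'\to\phi$ uniformly as well.

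By Lemmas 7 and 8, $\sqrt n[\hat S(t)-S'(t)]$ differs by $o_P(1)$ from a normalized sum of independent copies of $\phi'-\Pi'_\rho\phi'$. These summands have mean zero, and by (3.9) they are bounded by $O(\rho^{-1/2})=o(\sqrt n)$. For every $v\in\mathcal H$, their variance is at most

$$\int(\phi'-\langle v,\zeta'\rangle)^2dP'+\rho|v|^2\ \longrightarrow\ \|\phi-\langle v,\zeta\rangle\|^2.$$

By Lemma 6, the infimum of this limit over $v$ is $V(t)$. By Lindeberg's theorem, every subsequence has a further subsequence with a centered normal limit of variance at most $V(t)$. The result follows from the assumptions on $\ell$. $\square$

### 3.5. Proof of Theorem 5

For $x\in\mathcal O_T$, take $U=\{z:z\ge x\}$. Interchanging the two types in (3.6) gives the formula

$$\hat G(x)=\exp\big\{(\log\hat P^U)(\mathcal O_T)\big\}.$$

Let $\tilde\phi_x$ be the corresponding analogue of $\phi_U$. It is uniformly bounded, and it is jointly measurable because $(P^U)^{-1}=(P^{-1})^U$. Since $P(U)\ge P\{e\}$, the proof of Lemma 8 shows that, uniformly in $x$,

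$$\hat G(x)-\bar G(x)=n^{-1/2}W_n(x)+o_P(n^{-1/2}),\qquad\text{where }W_n(x)=\sqrt n\int\tilde\phi_x\,d\Delta.$$

The process $W_n$ is a bounded linear image of $\sqrt n\Delta$. Hence it is asymptotically tight in the space of bounded Borel functions with the supremum norm. With probability arbitrarily close to one, it is therefore uniformly close to one of finitely many fixed such functions. It follows from (3.12) and $\|\Delta\|_1\le2$ that $\int_{\mathcal O_T}gW_n\,d\Delta=o_P(1)$ for every bounded $g$.

Expanding $1/\hat G$ and using (3.1), we obtain

$$\int_{\mathcal O_T}\frac a{\hat G}\,d\hat P-\int a\,dF=\int\xi\,d\Delta+o_P(n^{-1/2}),\tag{3.13}$$

where

$$\xi(z)=\mathrm{ind}(z\in\mathcal O_T)\frac{a(z)}{\bar G(z)}-\int a\,dF-\int\tilde\phi_x(z)\frac{a(x)}{\bar G(x)}\,F(dx).$$

This function is bounded and has mean zero. By (3.1) and the analogue of (3.7),

$$\int\xi\,d(\nu*G)=\int a\,d\nu\qquad\text{and}\qquad\int\xi\,d(F*\mu)=0$$

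for all $\nu$ on $\mathcal O_T$ and $\mu$ on $\mathcal O_C$ having total mass zero. Thus the projection of $\xi$ onto $\mathcal S_0$ is $\psi_a$, and $\xi$ is orthogonal to the functions $E[g(C)\mid O]$, $g\in L_0^2(G)$.

By Lemma 4, the admissible functions form the orthogonal sum of these two spaces. Hence $\xi-\Pi\xi=\psi_a$. By (3.12), the left side of (3.13) has influence function $\psi_a$.

For $a=1$ this influence function vanishes. The normalizing constant of $\hat F$ is therefore $1+o_P(n^{-1/2})$, which completes the proof.
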